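\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DO}{\mathsf{DO}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inverse Problems with Learned Denoising Oracles:\\
An Exact Threshold and a Square-Root Law for Inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model is trained to remove Gaussian noise, and is then reused for other inverse problems. Training controls its error only on average, over inputs that carry Gaussian noise. We determine what such a learned oracle can achieve when the prior is arbitrary.

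For every pixelwise measurement of a quantized signal, linear or not, we identify an exact threshold: the smallest Gaussian noise level that can be simulated from the measurement. One query matches optimal denoising at this level, for every prior, and matching any lower level takes exponentially many queries. For inpainting a prior with $e^k$ atoms in $[-1,1]^d$ from a small random fraction $p$ of the pixels, the optimal squared error is $(1+o(1))\min\{d,4k/(\pi p^2)\}$, whereas an exact oracle achieves $O(k/p)$. A learned oracle thus needs about $\sqrt{kd}$ pixels instead of $k$. More generally, recovery from $m$ linear measurements designed with $r$ random bits requires $m(m+r)\gtrsim kd$, and this tradeoff is attained up to logarithms. The lower bounds are unconditional and hold for typical data.
\end{abstract}

\tableofcontents

\section{Introduction}

Much of the appeal of diffusion priors is that they are trained once. The same denoiser is then used to fill in missing pixels, invert a subsampled Fourier transform, or remove non-Gaussian noise. Bruna and Han \cite{BH} asked when the power of a denoising oracle provably transfers to such problems. Their tilted transport samples the posterior when the measurement operator is well conditioned relative to the susceptibility of the prior. They left open poorly conditioned measurements, inpainting in particular, as well as nonlinear measurements. They also noted that their guarantee needs an oracle that is accurate outside its training distribution, and suggested that this need is unavoidable.

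We address these three points for arbitrary priors. Our only assumption on the oracle is the one that suffices for unconditional sampling \cite{CCL,BBDD}: a small mean squared error under the noised prior. We call such an oracle \emph{learned}.

There is one safe way to use it. The solver post-processes the measurement, without reference to the prior, into a vector distributed exactly as the signal plus white Gaussian noise. We call this \emph{Gaussianization}. It discards information, and one might expect iterative methods to do much better. We show that in the worst case over priors they cannot.

\begin{itemize}
\item \emph{An exact threshold} (Theorem \ref{thm:main}). Each pixelwise channel $W$ has a smallest Gaussian noise level $\sigma_\star(W)$ that it can simulate. A solver can compete with optimal denoising at level $\sigma$, for all priors, if and only if $\sigma\ge\sigma_\star(W)$. It follows that posterior sampling for all priors is possible only when $W$ is equivalent to Gaussian noise.

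\item \emph{A square-root law for inpainting} (Theorem \ref{thm:inpaint}). For priors with $e^k$ atoms, the optimal error from a random fraction $p$ of the pixels is $(1+o(1))\min\{d,4k/(\pi p^2)\}$. Nontrivial recovery therefore begins at $\sqrt{4kd/\pi}$ pixels. With an exact oracle, $O(k)$ pixels suffice.

\item \emph{A tradeoff for linear measurements} (Theorem \ref{thm:linear}). A sensing matrix with $m$ rows and $r$ bits of randomness must satisfy $m(m+r)\gtrsim kd$, and this is tight up to logarithms. The square-root barrier thus applies whenever rows are selected from a fixed list of polynomial size, as in Fourier or tomographic sampling. Just above it, incoherent priors can be recovered to high accuracy (Proposition \ref{prop:iter}).
\end{itemize}

The lower bounds allow unlimited computation and an oracle with exponentially small error. They cover guidance, plug-and-play, variational and particle methods alike. They are black-box bounds: we do not prove hardness for a solver that inspects or retrains the network.

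\subsection{Related Work}

Posterior sampling is hard in general. Gupta et al.\ \cite{GJPPX} prove this from one-way functions, with a prior built for one fixed mask. Bruna and Han \cite{BH} and Moitra, Risteski and Rohatgi \cite{MRR} give hardness results for worst-case quadratic tilts. These results do not say how many random measurements are needed. The work \cite{MRR} also shows that linear tilts can be sampled with exact scores, and asks about the effect of score errors.

Positive results assume more structure, such as small susceptibility \cite{BH}, global or local log-concavity \cite{XGP}, or a sparse recovery setting \cite{LXC}. For Gaussian sensing matrices, posterior sampling is nearly optimal for recovery \cite{JKDP}, and denoisers can be used within message passing \cite{MMB}. In classical compressed sensing, random Fourier samples are nearly as good as Gaussian measurements \cite{CRT}. Our results show that this fails for learned oracles.

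We borrow several tools. The comparison of channels is due to Blackwell \cite{Bla}. Converting other noise into Gaussian noise is a standard device in average-case reductions \cite{BBH,LBP}, and our kernel for inpainting is Doeblin's minorization. Random codebooks serve as hard priors for unconditional diffusion sampling in the work of Xun and Price \cite{XP}, and our analysis of them uses the soft covering argument of \cite{Wyn,HV}. What is new is the converse: a decision problem that witnesses the failure of Gaussianization can be turned into an accurate denoiser that hides the signal from every solver.

\paragraph{Notations:} $g$ is a standard Gaussian vector, $\varphi_\sigma$ is the density of $\sigma g$, and $\Phi$ is the standard normal distribution function. $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Priors are denoted by $\mu$ and $\rho$, and $\mu_\sigma=\mu*\varphi_\sigma$.

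\section{Preliminaries}

\paragraph{Problem Setup}
A signal $x\in\R^d$ is drawn from a prior $\mu$ and produces a measurement $y$ through a known channel. A random mask or sensing matrix is independent of $x$ and is included in $y$. The \emph{risk} of an estimate $\hat x$ is $\E\|\hat x-x\|^2$, and $\mmse_\mu(x|y)$ denotes the smallest possible risk.

\paragraph{Exact and Learned Denoising Oracles}
The exact oracle is $\DO_\mu(z,\sigma)=\E[x\mid x+\sigma g=z]$, and its risk is $\mmse_\mu(\sigma)$. A map $D$ is an \emph{$\varepsilon$-accurate denoiser} for $\mu$ if
\[
\E_{z\sim\mu_\sigma}\|D(z,\sigma)-\DO_\mu(z,\sigma)\|^2\le\varepsilon^2\qquad\text{for every }\sigma>0.
\]
By orthogonality, $D(x+\sigma g,\sigma)$ then has risk at most $\mmse_\mu(\sigma)+\varepsilon^2$. A \emph{solver} is a randomized procedure that receives $y$ and queries $D$ adaptively at arbitrary pairs $(z,\sigma)$. It has no other access to $\mu$. We use exact real arithmetic.

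We measure the complexity of a prior by the logarithm $k$ of its number of atoms. For a discretized manifold, this is its dimension up to a logarithmic factor.

\begin{fact}[I-MMSE formula, \cite{GSV}]\label{fact:immse}
We have $I(x;x+\sigma g)=\frac12\int_0^{1/\sigma^2}\mmse_\mu(t^{-1/2})\,dt$. The integrand is nonincreasing, so a prior with at most $e^k$ atoms has $\mmse_\mu(\sigma)\le2k\sigma^2$.
\end{fact}

\paragraph{Comparison of Channels}
Let $\X\subset[-1,1]^\ell$ be a finite set with at least two points. Its elements may be grey levels, colors or patches. A \emph{pixelwise measurement} of $x\in\X^n$ consists of independent outputs $y_i\sim W(\cdot|x_i)$ of a channel $W$, with values in a standard Borel space. In this setting $d=n\ell$.

We write $W\succeq V$ if some Markov kernel maps $W(\cdot|a)$ to $V(\cdot|a)$ for every $a\in\X$. A \emph{decision problem} is a payoff $U:\X\times\mathcal B\to[0,1]$ with a finite action set $\mathcal B$. Its value under $W$ is $\max_\beta\E\,U(x_1,\beta(y_1))$, where $x_1$ is uniform on $\X$.

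\begin{fact}[Blackwell, \cite{Bla,Tor}]\label{fact:black}
$W\succeq V$ if and only if every decision problem has value at least as large under $W$ as under $V$.
\end{fact}

Let $G_\sigma$ be the channel $a\mapsto a+\sigma g$, with $G_\infty$ uninformative. Define
\[
\sigma_\star(W)=\min\{\sigma\in[0,\infty]:W\succeq G_\sigma\}.
\]
The minimum is attained by Fact \ref{fact:black}, because values under $G_\sigma$ are continuous in $\sigma$. We say that $W$ is of \emph{Gaussian type} if also $G_{\sigma_\star}\succeq W$. Finally, let $v(W)=\E\|x_1-\E[x_1|y_1]\|^2$ for uniform $x_1$. If $\sigma_\star=0$ then $y$ determines $x$. Otherwise $v(W)>0$.

\section{Hardness in the Generic Case}\label{sec:hard}

All our lower bounds come from one construction. The prior is a random codebook drawn from a reference law $\rho$. At high noise, the denoiser of $\rho$ is already accurate. At low noise, we let a codeword $c$ contribute to the answer at $z$ only if $z-c$ passes a test of Gaussianity. Genuine noise almost always passes, so accuracy is preserved. A solver that cannot pass the test learns nothing about its signal.

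\begin{proposition}[Accurate but Uninformative Denoisers]\label{prop:blind}
Let $\rho$ be supported in the ball of radius $R$ about the origin, and let $y$ be any measurement of $x\sim\rho$. Fix $\sigma_1,\delta>0$, $\tau\in\R$ and $M\in\mathbb N$. Suppose that there are jointly measurable sets $E_\sigma\subset\R^d\times\R^d$, for $0<\sigma<\sigma_1$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\P((c,c+\sigma g)\notin E_\sigma)\le\delta$ for all $c\in\operatorname{supp}\rho$ and $\sigma<\sigma_1$;
\item every randomized rule $y\mapsto(z,\sigma)$ has $\P(\sigma<\sigma_1,\ (x,z)\in E_\sigma)\le\delta$;
\item $\P(\imath(x,x+\sigma_1g)>\tau)+\sqrt{e^\tau/M}\le\delta^2$, where $\imath(c,z)=\log\big(\varphi_{\sigma_1}(z-c)/\rho_{\sigma_1}(z)\big)$.
\end{enumerate}
Let $\mu$ be the empirical measure of $M$ independent draws from $\rho$, and let $\mathcal G$ be any property that $\mu$ has with probability at least $1-\delta'$. Then for every solver with $N$ queries, there are a prior $\mu$ with property $\mathcal G$ and a $2R\sqrt\delta$-accurate denoiser for it on which the solver has risk at least
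\[
\mmse_\rho(x|y)-4R^2\big((N+2)\delta+\delta'\big).
\]
\end{proposition}

The proof is in Appendix \ref{app:blind}. The leading term is the Bayes risk for $\rho$, which can be large even when the Bayes risk for $\mu$ vanishes.

\section{Posterior Sampling via Gaussianization}\label{sec:main}

\paragraph{A Motivating Example}
Suppose that each pixel $x_i\in[-1,1]$ is revealed independently with probability $p\in(0,1)$. Let $\sigma_p$ be the solution of
\begin{equation}\label{eq:sigmap}
p=2\Phi(1/\sigma_p)-1,\qquad\text{so that}\qquad\sigma_p\le\frac{\sqrt{2/\pi}}{p}.
\end{equation}
The ratio of the two sides of this inequality tends to one as $p\to0$. The function $q(z)=\varphi_{\sigma_p}(|z|+1)$ is the minimum of $\varphi_{\sigma_p}(z-a)$ over $a\in[-1,1]$, and it has integral $1-p$. Draw $z_i$ with density
\begin{equation}\label{eq:kernel}
\frac{q(z)}{1-p}\quad\text{if pixel $i$ is missing},\qquad
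\frac{\varphi_{\sigma_p}(z-x_i)-q(z)}{p}\quad\text{if it is revealed}.
\end{equation}
Averaging over the mask, $z$ has exactly the law of $x+\sigma_pg$ given $x$. So a learned oracle can be trusted at $z$, although the measurement operator is singular.

No smaller noise level is possible if $\pm1\in\X\subset[-1,1]$. Indeed, for any kernel that simulates $G_\sigma$, the law used for a missing pixel, multiplied by $1-p$, lies below both $\varphi_\sigma(\cdot-1)$ and $\varphi_\sigma(\cdot+1)$. Hence $\sigma_\star=\sigma_p$ for inpainting.

\paragraph{The Exact Threshold}
Our main result is that this strategy is optimal for every channel.

\begin{theorem}[Optimality of Gaussianization]\label{thm:main}
Fix $\X$ and a channel $W$ with $\sigma_\star=\sigma_\star(W)>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $z$ be obtained from $y$ by simulating $G_{\sigma_\star}$ at each pixel. Take any prior $\mu$ on $\X^n$ and any $\varepsilon$-accurate denoiser. If $\sigma_\star<\infty$, one query achieves risk at most $\mmse_\mu(\sigma_\star)+\varepsilon^2$. For $\delta\in(0,\frac12)$ and $\varepsilon\le c\,\delta/\sqrt{\log(n/\delta)}$, with $c=c(\X)>0$, the reverse diffusion started from $z$ uses $O(n\delta^{-2}\log(n/\delta))$ queries and outputs $\hat x$ with
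\[
\TV\big(\mathrm{Law}(z,\hat x),\mathrm{Law}(z,x)\big)\le\delta.
\]
\item For every $\sigma\in(0,\sigma_\star)$ there is $c>0$ such that the following holds for all large $n$. For every solver with at most $e^{cn}$ queries, there are a prior $\mu$ on $\X^n$ and an $e^{-cn}$-accurate denoiser such that
\[
\mmse_\mu(\sigma)\le e^{-cn},\qquad\text{but}\qquad\E\|\hat x-x\|^2\ge n\,v(W)-e^{-cn}.
\]
If $W$ is not of Gaussian type, one can also ensure that $\mmse_\mu(x|y)\le e^{-cn}$.
\end{enumerate}
\end{theorem}

The sampler in (i) targets the posterior given $z$, not the posterior given $y$. It is nevertheless calibrated: its credible sets have their nominal coverage under the model, up to $\delta$. In (ii), the measurement can determine the signal almost surely in the limit, and yet the solver does no better than estimating each pixel separately under a uniform prior.

\begin{corollary}[Dichotomy for Posterior Sampling]\label{cor:dich}
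If $W$ is of Gaussian type, then the sampler in Theorem \ref{thm:main}(i) is within expected total variation distance $\delta$ of the posterior given $y$, for every prior. Otherwise, for some $c>0$ and all large $n$, every sampler with at most $e^{cn}$ queries has expected squared $2$-Wasserstein distance at least $n\,v(W)/2$ from the posterior, for some prior and some $e^{-cn}$-accurate denoiser.
\end{corollary}

Both statements are proved in Appendix \ref{app:main}.

\section{Quantitative Conditions for Linear Measurements}\label{sec:linear}

We now let $y=(A,Ax)$, where $A$ is a random $m\times d$ matrix. A useful query must be large along the rows of $A$, and still look like white noise to the oracle. This is possible only if $A$ is unpredictable enough. Set $L=2\sqrt{\log d}$.

\begin{theorem}[Measurements versus Randomness]\label{thm:linear}
There are absolute constants $c,C>0$ such that the following holds for large $d$ and $k\ge C\log d$.
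\begin{enumerate}[label=(\roman*)]
\item Let $m\ge k$, let $A$ take at most $e^r$ values, and suppose that
\[
m(m+r)\le c\,kd.
\]
For every solver with at most $e^{ck}$ queries, there are a prior on $[-L,L]^d$ with at most $e^k$ atoms and an $e^{-ck}$-accurate denoiser on which the solver has risk at least $d/4$. The atoms can be taken at mutual distance at least $\sqrt d$.
\item Conversely, let $B$ be an integer with $1\le B\le cd/(k\log^2d)$. There is a random matrix $A$ with $m\le C\sqrt{kd/B}\,\log d$ rows, taking at most $e^r$ values, with
\[
m(m+r)\le C\,kd\log^3d,
\]
for which one query achieves risk at most $d/100+\varepsilon^2$. This holds for every prior on $[-L,L]^d$ with at most $e^k$ atoms and every $\varepsilon$-accurate denoiser.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:linear}. As $B$ grows, the number of rows in (ii) decreases from $O(\sqrt{kd}\log d)$ to $O(k\log^2d)$, so the tradeoff is tight up to logarithms over this whole range.

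Two consequences of (i) are worth noting. First, recovery from $O(k)$ measurements, for $k\ll d$, requires $\Omega(d)$ random bits in the sensing matrix. Second, if the rows are selected from a fixed list of $d^{O(1)}$ vectors, then $r=O(m\log d)$. In that case $m\gtrsim\sqrt{kd/\log d}$ is necessary, whatever the sampling density.

\section{Case Studies}\label{sec:cases}

\subsection{Inpainting}

For random masks we obtain the optimal error with its leading constant.

\begin{theorem}[Square-Root Law]\label{thm:inpaint}
Consider priors on $[-1,1]^d$ with at most $e^k$ atoms, and reveal each pixel independently with probability $p\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item One query to an $\varepsilon$-accurate denoiser achieves risk at most $\min\{d,4k/(\pi p^2)\}+\varepsilon^2$.
\item For every $\gamma\in(0,\frac12)$ there is $c>0$ with the following property. Suppose that $p\le c$ and $c^{-1}\log(2d)\le k\le cd$. Then every solver with at most $e^{ck}$ queries has risk at least
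\[
(1-\gamma)\min\Big\{d,\frac{4k}{\pi p^2}\Big\}
\]
on some such prior and some $e^{-ck}$-accurate denoiser.
\end{enumerate}
\end{theorem}

An exact oracle behaves differently.

\begin{proposition}[Inpainting with an Exact Oracle]\label{prop:exact}
In the same setting, let $z_i=x_i/p$ on revealed pixels and $z_i=0$ elsewhere. Then $\DO_\mu(z,2/\sqrt p)$ has risk at most $16k/p$. For $p\le\frac12$ and $k\ge1$, some prior has Bayes risk of order $\min\{d,k/p\}$.
\end{proposition}

The proofs are in Appendix \ref{app:cases}. Together they show that accuracy outside the training distribution is worth a factor of order $1/p$ in risk.

\subsection{Impulse Noise and Super-Resolution}

Suppose that $W(\cdot|a)\le\Lambda\,W(\cdot|a')$ for some $a\ne a'$ and some finite $\Lambda$. Markov kernels preserve this inequality, and distinct Gaussian translates violate it. Hence $\sigma_\star=\infty$, and Theorem \ref{thm:main}(ii) applies at every noise level $\sigma$.

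This covers measurements that identify two patch values, such as block averaging, conversion to greyscale and clipping. It also covers Laplace noise, and replacing each pixel by a uniform value with any fixed positive probability. The exponent $c$ depends on $W$ and $\sigma$, and it can be very small in these last two examples.

\subsection{Binary Images}

If $\X=\{\pm1\}$, every positive pixelwise likelihood is a linear tilt. An exact oracle then samples the posterior efficiently, for every prior \cite{MRR}. By Corollary \ref{cor:dich}, an oracle with error $e^{-cn}$ cannot do so unless $W$ is of Gaussian type. So linear tilting is not robust to score errors, even when the tilt comes from typical data. This confirms that some out-of-distribution assumption, like the one in the stability analysis of \cite{BH}, is necessary for general priors.

\section{Iterated Gaussianization}\label{sec:iter}

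The error in Theorem \ref{thm:inpaint}(ii) comes from priors whose atoms differ on few pixels. If differences are spread out instead, one can apply \eqref{eq:kernel} repeatedly to the residual. Let $F$ be an orthogonal matrix, such as a real Fourier transform. Call a prior \emph{$\lambda$-incoherent} if its atoms satisfy
\[
\|F(c-c')\|_\infty\le\lambda\|c-c'\|/\sqrt d.
\]
Assume that $\|Fx\|_\infty\le1$, and observe $Fx$ through $J$ independent masks of rate $p$. Start from $\hat x_0=0$, and for $j=0,\dots,J-1$:
\begin{enumerate}
\item Using mask $j$, apply \eqref{eq:kernel} to the entries of $2^jF(x-\hat x_j)$, clipped to $[-1,1]$. Call the result $w$.
\item Set $\hat x_{j+1}=D(\hat x_j+2^{-j}F^\top w,\ 2^{-j}\sigma_p)$.
\end{enumerate}

\begin{proposition}[Recovery to High Accuracy]\label{prop:iter}
Let the prior be $\lambda$-incoherent with at most $e^k$ atoms, and let $\delta\in(0,1)$. Suppose that
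\[
1>p\ge12\lambda\sqrt{\big(k+\log(2J/\delta)\big)/d}\qquad\text{and}\qquad\varepsilon\le2^{-J}\sqrt\delta/4.
\]
Then $\|F(\hat x_J-x)\|_\infty\le2^{-J}$ with probability at least $1-\delta$.
\end{proposition}

The proof is in Appendix \ref{app:iter}. The method uses about $\lambda J\sqrt{kd}$ measurements. The priors in Theorem \ref{thm:linear}(i) are $2L$-incoherent for $F=I$, and they can be rotated to any other basis. So the factor $\sqrt{kd}$ is necessary, up to logarithms.

\section{Discussion and Future Work}

For pixelwise measurements and arbitrary priors, a learned denoiser is exactly as useful as the Gaussian observation that the measurement can simulate. This gives a provable, calibrated method for inpainting and for every nonlinear channel with $\sigma_\star<\infty$. It also shows that a better guarantee must use something beyond the training loss: structure in the prior, accuracy off the training distribution, or training on other corruptions.

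Three questions remain. Our hard denoisers are random and have exponential size, and it is open whether the same thresholds hold for small networks whose weights are public. The threshold $\sigma_\star$ is a worst-case statement, and one would like its analogue for a given prior. Finally, it would be useful to find a small family of training corruptions that can be simulated, with little loss, from all the measurements met in practice.

\appendix

\section{Proof of Proposition \ref{prop:blind}}\label{app:blind}

Let $c_1,\dots,c_M$ be the draws that define $\mu$. For $\sigma\ge\sigma_1$, set $D(z,\sigma)=\DO_\rho(z,\sigma)$. For $\sigma<\sigma_1$, set
\[
D(z,\sigma)=\frac{\sum_jc_j\,\varphi_\sigma(z-c_j)\mathbf 1\{(c_j,z)\in E_\sigma\}}{\sum_j\varphi_\sigma(z-c_j)\mathbf 1\{(c_j,z)\in E_\sigma\}},
\]
with the convention $0/0=0$.

\paragraph{Accuracy at Low Noise}
Let $\sigma<\sigma_1$, and let $b(z)$ be the posterior probability under $\mu$ that $(x,z)\notin E_\sigma$. Then $\|D-\DO_\mu\|\le2R\,b(z)$. By (a), $\E\,b(z)\le\delta$. So the mean squared error is at most $4R^2\delta$, for every codebook.

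\paragraph{Accuracy at High Noise}
For a scalar or vector function $f$ with $\|f\|\le R$ on $\operatorname{supp}\rho$, let
\[
\Delta_f(\sigma)=\int\Big\|\int f(c)\,\varphi_\sigma(z-c)\,(\mu-\rho)(dc)\Big\|\,dz.
\]
Convolution contracts $L^1$, so $\Delta_f$ is nonincreasing in $\sigma$. To bound $\E\Delta_f(\sigma_1)$, split the inner integral according to whether $\imath(c,z)>\tau$. The part where this holds contributes at most $2R\,\P(\imath>\tau)$. The other part is a centered average of $M$ independent terms, so its expected squared norm is at most
\[
\frac{R^2}{M}\int\varphi_{\sigma_1}(z-c)^2\,\mathbf 1\{\imath(c,z)\le\tau\}\,\rho(dc)\le\frac{R^2e^\tau}{M}\rho_{\sigma_1}(z)^2.
\]
Taking the square root and integrating over $z$, we get $\E\Delta_f(\sigma_1)\le2R\delta^2$ from (c).

Next, we have the identity
\[
\mu_\sigma(z)(\DO_\mu-\DO_\rho)=\int c\,\varphi_\sigma(z-c)(\mu-\rho)(dc)-\DO_\rho\cdot\big(\mu_\sigma(z)-\rho_\sigma(z)\big).
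\]
Take $f_1(c)=c$ and $f_2(c)=R$. Since $\|\DO_\mu-\DO_\rho\|\le2R$, the identity gives
\[
\E_{z\sim\mu_\sigma}\|\DO_\mu-\DO_\rho\|^2\le2R\big(\Delta_{f_1}(\sigma_1)+\Delta_{f_2}(\sigma_1)\big)\qquad\text{for all }\sigma\ge\sigma_1.
\]
The right side has mean at most $8R^2\delta^2$. By Markov's inequality, it is at most $4R^2\delta$ with probability at least $1-2\delta$. On this event $D$ is $2R\sqrt\delta$-accurate.

\paragraph{The Solver Does Not See the Signal}
We may project the output onto the ball of radius $R$, so that the loss is at most $4R^2$. Average the risk over the codebook. By symmetry we may take $x=c_1$.

Let $D^-$ be defined like $D$, but from $c_2,\dots,c_M$ only. It is independent of $(x,y)$. Run the solver with $D$ and with $D^-$, using the same randomness. The two runs agree unless the second one makes a query with $\sigma<\sigma_1$ and $(x,z)\in E_\sigma$. Each query of the second run is a randomized function of $y$. By (b), the runs therefore differ with probability at most $N\delta$.

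The output of the second run is also a randomized function of $y$, so its risk is at least $\mmse_\rho(x|y)$. The average risk of the first run is thus at least $\mmse_\rho(x|y)-4R^2N\delta$. Discard the codebooks for which $D$ is inaccurate or $\mathcal G$ fails. They contribute at most $4R^2(2\delta+\delta')$ to the average, so some remaining codebook has the claimed risk. \qed

\section{Proofs of Section \ref{sec:main}}\label{app:main}

Write $I(W)$ and $I(\sigma)$ for the mutual informations of $W$ and $G_\sigma$ under a uniform input. By Fact \ref{fact:immse}, $I(\sigma)$ is continuous and strictly decreasing, with $I(\infty)=0$.

Let $z_1$ be the Gaussianized output obtained from $y_1$. Data processing gives $I(W)\ge I(\sigma_\star)$, with equality exactly when $x_1$ and $y_1$ are independent given $z_1$. In that case $y_1$ can be simulated from $z_1$. Conversely, Gaussian type forces equality. Thus
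\begin{equation}\label{eq:type}
W\text{ is of Gaussian type}\iff I(W)=I(\sigma_\star)\iff x_1\perp y_1\mid z_1.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Given $x$, the vector $z$ has the law of $x+\sigma_\star g$. This gives the risk bound. The sampling bound is the usual Girsanov argument \cite{CCL,BBDD}, which we include for completeness.

We may project $D$ onto the ball of radius $\sqrt d$. Let $Y_t=tx+B_t$, where $B$ is a Brownian motion. Then $m_t=\DO_\mu(Y_t/t,t^{-1/2})$ is a martingale, and $dY_t=m_t\,dt+dB'_t$ for another Brownian motion $B'$. Put $t_0=\sigma_\star^{-2}$ and $t_1=t_0+C\log(n/\delta)$, and identify $Y_{t_0}$ with $t_0z$. For $C=C(\X)$ large enough, rounding $Y_{t_1}/t_1$ to $\X^n$ returns $x$ with probability at least $1-\delta/2$.

The sampler runs the Euler scheme from $t_0$ to $t_1$, with step $h$ and with $D$ in place of $\DO_\mu$, and then rounds. If $t_0=0$, it starts at the origin and uses drift zero in the first step. The martingale increments are orthogonal, and their squares have total mean at most $d$. By Girsanov's theorem, the relative entropy of the true path with respect to the simulated one is therefore at most
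\[
hd+\tfrac12(t_1-t_0)\varepsilon^2.
\]
For $h\le\delta^2/(4d)$ and $c$ small enough, this is at most $\delta^2/2$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Choose $\sigma_1\in(\sigma,\sigma_\star)$ and $\kappa>0$ with $I(\sigma_1)+3\kappa<I(\sigma)$. If $W$ is not of Gaussian type, then by \eqref{eq:type} we can also arrange that $I(\sigma_1)+3\kappa<I(W)$. We apply Proposition \ref{prop:blind} with $\rho$ uniform on $\X^n$ and
\[
R^2=d,\qquad M=\big\lceil e^{n(I(\sigma_1)+2\kappa)}\big\rceil,\qquad\tau=n(I(\sigma_1)+\kappa).
\]

\paragraph{The Test}
Since $W\not\succeq G_{\sigma_1}$, Fact \ref{fact:black} gives a payoff $U$ whose value under $G_{\sigma_1}$ exceeds its value under $W$ by some $3\gamma>0$. Let $\beta$ be an optimal rule under $G_{\sigma_1}$. For $s<\sigma_1$, $a\in\X$ and $w\in\R^\ell$, define
\[
\bar u(a)=\E\,U\big(a,\beta(a+\sigma_1g)\big),\qquad
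u_s(a,w)=\E\,U\Big(a,\beta\big(w+\sqrt{\sigma_1^2-s^2}\,g\big)\Big)-\bar u(a).
\]
Then $|u_s|\le1$. Let
\[
E_s=\Big\{(c,z):\sum_{i=1}^nu_s(c_i,z_i)\ge-\gamma n\Big\}.
\]

\paragraph{The Three Conditions}
For (a), fix $c$ and let $z=c+sg$. The summands are independent and centered. By Hoeffding's inequality, the test fails with probability at most $e^{-\gamma^2n/2}$.

For (b), let $\psi(y_i)=\max_b\E[U(x_i,b)-\bar u(x_i)\mid y_i]$. These variables are independent, lie in $[-1,1]$ and have mean $-3\gamma$. So $\sum_i\psi(y_i)\le-2\gamma n$, except with probability $e^{-\gamma^2n/2}$. Now condition on $y$ and on the randomness of the rule. Then $(z,s)$ is fixed and the $x_i$ are independent. The function $u_s(\cdot,z_i)$ is an average of the functions $U(\cdot,b)-\bar u(\cdot)$, so $u_s(x_i,z_i)$ has conditional mean at most $\psi(y_i)$. A second use of Hoeffding's inequality shows that the total probability of passing is at most $2e^{-\gamma^2n/2}$.

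For (c), $\imath$ is a sum of $n$ independent, identically distributed terms with mean $I(\sigma_1)$, each at most $\log|\X|$. By Chernoff's bound, $\P(\imath>\tau)$ is exponentially small. Also $e^\tau/M\le e^{-\kappa n}$.

All three conditions therefore hold with $\delta=e^{-c'n}$, for some $c'>0$ and all large $n$.

\paragraph{Conclusion}
We use the random coding theorem \cite{Gal}: for a memoryless channel with finite input alphabet and a rate below its mutual information, the block error probability averaged over a random codebook is exponentially small. Our rate is below $I(\sigma)$. By Markov's inequality, $\mmse_\mu(\sigma)$ is exponentially small for all but an exponentially small fraction of codebooks. The same holds for $\mmse_\mu(x|y)$ when the rate is below $I(W)$. Let $\mathcal G$ be these properties. Since $\mmse_\rho(x|y)=n\,v(W)$, Proposition \ref{prop:blind} gives the result for $c$ small enough. \qed

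\subsection{Proof of Corollary \ref{cor:dich}}

Suppose that $W$ is of Gaussian type. By \eqref{eq:type}, the law of $y_i$ given $(x_i,z_i)$ does not depend on $x_i$. So for every prior, $x\perp y\mid z$. Also $x\perp z\mid y$ by construction. The posteriors given $y$ and given $z$ therefore coincide, and Theorem \ref{thm:main}(i) applies.

Otherwise, take an instance from Theorem \ref{thm:main}(ii), and let $w^2$ be the expected squared Wasserstein distance. The triangle inequality through $\E[x|y]$ gives
\[
\big(\E\|\hat x-x\|^2\big)^{1/2}\le w+2\,\mmse_\mu(x|y)^{1/2}.
\]
Hence $w^2\ge n\,v(W)/2$ for large $n$. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\subsection{Lower Bound}

The hypotheses imply $k\le m\le cd$. Let $\rho$ be the standard Gaussian conditioned on the event
\[
\|x\|_\infty\le L,\qquad d/2\le\|x\|^2\le2d.
\]
This event has probability at least $\frac12$. So $\rho$ is centered, and probabilities under $\rho$ are at most twice their Gaussian values. Take $R^2=2d$, $\sigma_1^2=8d/k$, $M=\lfloor e^k\rfloor$ and $\tau=k/2$.

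Let $P_A$ be the orthogonal projection onto the row space of $A$. For every $\sigma<\sigma_1$, let $E_\sigma$ consist of the pairs $(u,z)$ such that
\[
\ip zu\ge d/4,\qquad\|z-u\|\le2\sigma_1\sqrt d,\qquad\max_A\|P_A(z-u)\|\le3\sigma_1\sqrt{m+r}.
\]
The maximum is over all possible values of $A$.

For (a), Gaussian concentration shows that the three requirements fail with probabilities at most $e^{-k/512}$, $e^{-d/2}$ and $e^re^{-2(m+r)}$ respectively.

For (b), first let $x$ be standard Gaussian, and write $P$ for the projection of the matrix actually used. We have $\|Px\|\le2\sqrt m$, except with probability $e^{-m/2}$. If this holds and $(x,z)\in E_\sigma$, then
\[
\ip z{Px}\le\big(2\sqrt m+3\sigma_1\sqrt{m+r}\big)\,2\sqrt m\le(4c+17\sqrt c)\,d\le d/8
\]
for $c$ small enough. Passing the test then requires both $\ip z{(I-P)x}\ge d/8$ and $\|z\|\le3\sigma_1\sqrt d$. Given $y$ and the randomness of the rule, $z$ is fixed and $(I-P)x$ is standard Gaussian on the kernel of $A$. So this event has probability at most
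\[
\exp\Big(-\frac{(d/8)^2}{18\sigma_1^2d}\Big)=e^{-k/9216}.
\]
Passing to $\rho$ costs a factor of two.

For (c), Jensen's inequality gives $\rho_{\sigma_1}(z)\ge\varphi_{\sigma_1}(z)e^{-d/\sigma_1^2}$. Hence
\[
\imath(x,x+\sigma_1g)\le2d/\sigma_1^2+\ip gx/\sigma_1.
\]
The first term equals $k/4$. Given $x$, the second is a centered Gaussian with variance at most $k/4$. So $\P(\imath>\tau)\le e^{-k/8}$.

All three conditions thus hold with $\delta=e^{-c'k}$, for an absolute constant $c'>0$.

Let $\mathcal G$ be the property that the atoms are at mutual distance at least $\sqrt d$. It fails with probability at most $4e^{2k}\,\P(\chi^2_d\le d/2)\le4e^{2k-d/16}$.

Finally, consider any estimator based on $y$. A centered ball has the largest Gaussian measure among balls of its radius. So the squared error is at most $d/2$ with $\rho$-probability at most $2\,\P(\chi^2_{d-m}\le d/2)=o(1)$. Hence $\mmse_\rho(x|y)\ge d/3$. Proposition \ref{prop:blind} now gives the claim, because $k\ge C\log d$ absorbs the polynomial factors. \qed

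\subsection{Upper Bound}

Split the coordinates into at most $2d/B$ blocks of size at most $B$. Set
\[
\sigma^2=\frac d{400k},\qquad\theta=\frac{8L\sqrt{B\log d}}{\sigma}.
\]
The bound on $B$ gives $\theta\le1$ for $c$ small enough. We Gaussianize each block by rejection sampling, and measure only the proposals whose acceptance depends on the signal.

\paragraph{The Matrix}
For each block, draw independent pairs $(a_j,U_j)_{j\ge1}$, where $a_j$ is standard Gaussian on the block and $U_j$ is uniform on $[0,1]$. Let $T$ be the first index with $U_T\le e^{-2\theta}$. Let $\tilde a_j$ be $a_j$ with its entries clipped to $[-d,d]$ and rounded to multiples of $d^{-4}$. The rows of $A$ are the vectors $\tilde a_j$ with $j<T$, labelled by their blocks.

Each block contributes a geometric number of rows, and $\E e^{(T-1)/10}\le e^{C_1\theta}$ for an absolute constant $C_1$. Also $\theta d/B\ge\log d$. For a suitable absolute $C_2$, the total number of rows is therefore at most
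\[
m=\lceil C_2\theta d/B\rceil=O\big(\sqrt{kd/B}\,\log d\big),
\]
except with probability $1/d$. In that exceptional case set $A=0$, and otherwise pad $A$ with zero rows. Each row is described by $O(B\log d)$ bits. Hence $r=O(mB\log d)$ and $m(m+r)=O(kd\log^3d)$.

\paragraph{The Solver}
The solver draws the variables $(a_j,U_j)_{j\le T}$ from their conditional law given $A$. Fix a block, and let $v$ be the restriction of $x/\sigma$ to it. The solver accepts the first $j$ with
\[
U_j\le\exp\big(\operatorname{clip}(\ip{\tilde a_j}v)-\theta\big),
\]
where $\operatorname{clip}$ truncates to $[-\theta,\theta]$. For $j<T$ the inner product has been measured. For $j=T$ the inequality holds whatever its value. The solver sets $z=\sigma a_j$ on the block.

Ignore for the moment the cap on the number of rows. Then the accepted proposal has density proportional to $\varphi_1(a)e^{\operatorname{clip}(\ip{\tilde a}v)}$. We compare it with the density of $v+g$, which is proportional to $\varphi_1(a)e^{\ip av}$.

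We have $\|v\|\le\theta/(8\sqrt{\log d})$. So $|\ip av|\le\theta/2$ and $\|a\|_\infty\le d$, outside a set of Gaussian measure $O(d^{-8})$. Outside that set the two exponents differ by at most $d^{-3}$. On that set both weights have integral $O(d^{-4})$, by Cauchy--Schwarz. Both normalizing constants are at least $e^{-1}$. The total variation error is therefore $O(d^{-3})$ per block.

Summing over blocks and restoring the cap, $z$ is within $O(1/d)$ of $x+\sigma g$ in total variation, for every $x$. The solver outputs $D(z,\sigma)$ projected onto $[-L,L]^d$. By Fact \ref{fact:immse}, its risk is at most
\[
2k\sigma^2+\varepsilon^2+O(L^2)\le d/100+\varepsilon^2.\qquad\qed
\]

\section{Proofs of Section \ref{sec:cases}}\label{app:cases}

\subsection{Proof of Theorem \ref{thm:inpaint}}

For (i), apply \eqref{eq:kernel} and output $D(z,\sigma_p)$. By Fact \ref{fact:immse} and \eqref{eq:sigmap}, the risk is at most $4k/(\pi p^2)+\varepsilon^2$. If $4k/(\pi p^2)>d$, output zero instead.

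For (ii), a solver can always discard pixels. So we may raise $p$ to $\max\{p,\sqrt{4k/(\pi d)}\}$, which leaves the claimed bound unchanged. Now $4k/(\pi p^2)\le d$ and $p\le2\sqrt c$. Put
\[
\alpha=\gamma/10,\qquad\sigma_1=\sigma_{(1+\alpha)p},\qquad s=\lfloor2(1-\alpha)k\sigma_1^2\rfloor.
\]
For $c$ small enough, \eqref{eq:sigmap} and its limiting equality give
\[
(1-5\alpha)\frac{4k}{\pi p^2}\le s\le d.
\]
In particular $p^2s\ge k/2$. Let $\rho$ be uniform on $\{\pm1\}^s\times\{0\}^{d-s}$, so that $\mmse_\rho(x|y)=(1-p)s$. Take $R^2=d$, $M=\lfloor e^k\rfloor$, $\tau=(1-\alpha/2)k$, and
\[
E_\sigma=\Big\{(u,z):\sum_{i\le s}u_i\operatorname{sign}(z_i)\ge(1+\alpha/2)\,ps\Big\}.
\]

For (a), each summand has mean $2\Phi(1/\sigma)-1\ge(1+\alpha)p$. By Hoeffding's inequality, the test fails with probability at most $e^{-\alpha^2p^2s/8}$.

For (b), at most $(1+\alpha/4)ps$ of the first $s$ pixels are revealed, except with probability $e^{-\alpha^2p^2s/8}$. Passing then requires the missing pixels to contribute at least $\alpha ps/4$. Given $y$ and the query, these pixels are independent uniform signs. So this has probability at most $e^{-\alpha^2p^2s/32}$.

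For (c), we have
\[
\imath(x,z)=\sum_{i\le s}\big(x_iz_i/\sigma_1^2-\log\cosh(z_i/\sigma_1^2)\big).
\]
At $z=x+\sigma_1g$, the law of this sum does not depend on $x$. Its mean is the mutual information, which is at most $s/(2\sigma_1^2)\le(1-\alpha)k$. As a function of $g$ it is Lipschitz, with constant $2\sqrt s/\sigma_1\le\sqrt{8k}$. Gaussian concentration gives $\P(\imath>\tau)\le e^{-\alpha^2k/64}$. Also $e^\tau/M\le2e^{-\alpha k/2}$.

So Proposition \ref{prop:blind} applies with $\delta=e^{-c'k}$, where $c'>0$ depends only on $\gamma$. For $c$ small enough, the denoiser is $e^{-ck}$-accurate and the risk is at least
\[
(1-p)s-1\ge(1-\gamma)\frac{4k}{\pi p^2}.\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:exact}}

This is a standard exponential weights calculation. Let $\xi_i$ be the indicator that pixel $i$ is revealed, and let $w(c)$ be the weight of the atom $c$ in $\DO_\mu(z,2/\sqrt p)$. With $a_i=x_i(c_i-x_i)/4$, we have
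\[
w(c)\le\frac{w(c)}{w(x)}=\frac{\mu(c)}{\mu(x)}\exp\Big(\sum_i(\xi_i-p)a_i-\frac p8\|c-x\|^2\Big).
\]
Since $|a_i|\le1$, we have $\E e^{(\xi_i-p)a_i}\le e^{pa_i^2}$. Moreover $\sum_ia_i^2\le\|c-x\|^2/16$. Therefore
\[
\E\sum_cw(c)\,e^{p\|c-x\|^2/16}\le\sum_x\sum_c\mu(c)\le e^k.
\]
Jensen's inequality gives risk at most $16k/p$.

For the Bayes risk, let $b=\min\{d,\lfloor1/p\rfloor\}$. Take $\min\{\lfloor k\rfloor,\lfloor d/b\rfloor\}$ disjoint blocks of $b$ pixels, each constant with an independent uniform sign, and set the other pixels to zero. A block is entirely missing with probability $(1-p)^b\ge\frac14$, and then contributes $b$ to the risk. \qed

\section{Proof of Proposition \ref{prop:iter}}\label{app:iter}

We start with a tail bound for exact denoising. Let $z=x+\sigma g$, and let $w(c)$ be the posterior weight of the atom $c$. We have $w(c)\le\sqrt{w(c)/w(x)}$, and
\[
\E_g\sqrt{\varphi_\sigma(z-c)/\varphi_\sigma(z-x)}=e^{-\|c-x\|^2/(8\sigma^2)}.
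\]
Hence
\[
\E\sum_cw(c)\,e^{\|c-x\|^2/(8\sigma^2)}\le\Big(\sum_c\sqrt{\mu(c)}\Big)^2\le e^k.
\]
By the inequalities of Markov and Jensen, with probability at least $1-\delta/(2J)$ we have
\[
\sum_cw(c)\|c-x\|^2\le8\sigma^2\big(k+\log(2J/\delta)\big).
\]
Take $\sigma=2^{-j}\sigma_p\le2^{-j}/p$. On this event, incoherence and the assumption on $p$ give
\[
\|F(\DO_\mu(z,\sigma)-x)\|_\infty\le\frac\lambda{\sqrt d}\sum_cw(c)\|c-x\|\le\frac{\sqrt8}{12}\,2^{-j}\le\frac{2^{-j}}4.
\]
In addition, $\|D(z,\sigma)-\DO_\mu(z,\sigma)\|\le2^{-j}/4$, except with probability $16\cdot4^j\varepsilon^2$.

Say that round $j$ fails if $\|F(\hat x_{j+1}-x)\|_\infty>2^{-j-1}$. If no earlier round has failed, then no clipping occurs in round $j$. Its mask is fresh, so given $x$ and the past, its query has exactly the law of $x+2^{-j}\sigma_pg$. The probability that round $j$ is the first to fail is therefore at most $\delta/(2J)+16\cdot4^j\varepsilon^2$. The sum over $j<J$ is at most $\delta/2+\delta/3<\delta$. \qed

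\end{document}
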